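# Acting Like a Bayesian with Bounded Memory: A Square-Root Law for Small and Big Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual with $M$ memory states observes i.i.d. signals about one of $N$ states of the world and chooses among $A\le N$ actions. Leung (2020) gives each state its own action and places the boundary between small and big worlds near $M=N$. I show that for general decision problems the worst-case boundary is $\max\{\sqrt N,A\}$, up to a factor $N^{o(1)}$. First, if likelihood ratios are bounded and states are pairwise separated, this much memory lets a patient individual approach the Bayesian payoff in every decision problem. Second, with polynomially less memory and a uniform prior, she does asymptotically no better than guessing for almost every assignment of correct actions to states. This holds in every such world with $N^{o(1)}$ signals, and also whenever the number of signals and the horizon are both $\exp(N^{o(1)})$. Third, some such condition is needed: with two actions and enough patience, $N^{2/5+o(1)}$ memory states suffice in random worlds with about $N^{1/5}$ signals.

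Keywords: Learning, Bounded Memory, Bayesian, Complexity, Finite Automata

JEL codes: D83, D91

## 1 Introduction

The Bayesian model is widely thought to describe behavior well in simple problems and poorly in complicated ones. To use this idea, one needs to know what makes a problem complicated for a person of limited ability. Leung (2020) offers an answer in the bounded-memory model of Hellman and Cover (1970). An individual with $M$ memory states tries to name the true state among $N$ possibilities. Writing $N\approx M^h$, Leung finds that she is almost Bayesian when $h<1$, a *small world*, and that she is not when $h\ge1$, a *big world*.

Few decisions require naming the state. A lender meets a vast number of borrower types but only approves or declines. A physician meets many more conditions than she has treatments. The right action may still depend on the state in an irregular way, with no simple statistic to track. Does the lender need memory for every type of borrower, or only for each of her two actions?

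In this paper I allow any assignment of $A$ correct actions to the $N$ states. I keep Leung's main restrictions on signals: likelihood ratios are bounded and states are pairwise separated. The measure of complexity that emerges is

$$\max\{\sqrt N,\;A\}.$$

The first result is that this much memory, times $N^{o(1)}$, always suffices for a patient individual. With an extra factor $N^\eta$, for any fixed $\eta>0$, her learning time is polynomial in the numbers of states and signals. For $A=N$ this recovers Leung's range $h<1$. For $A\le\sqrt N$ the range becomes $h<2$. The costs of states and of actions add rather than multiply, so $\sqrt N$ actions can be handled with hardly more memory than two.

The second result is a converse. Take a uniform prior and polynomially less memory. Then, for almost every assignment, no updating mechanism does noticeably better than guessing. Under Leung's long-run criterion this holds in every world with $N^{o(1)}$ signals. With discounting it holds in every world in which the number of signals and the horizon are both $\exp(N^{o(1)})$. Within these ranges the boundary does not depend on the signal structure. Table 1 summarizes the comparison.

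| | Small worlds: $M\ge N^{\eta}\max\{\sqrt N,A\}$ | Big worlds: $M\le N^{-\eta}\max\{\sqrt N,A\}$ |
|---|---|---|
| Attainable frequency of the correct action | $1-o(1)$ | at most $1/A+o(1)$ |
| For which assignments? | all | almost all |
| For which priors? | all | uniform |
| For which horizons and signals? | horizon above a polynomial in $N$ and the number of signals | $N^{o(1)}$ signals, or signals and horizon both $\exp(N^{o(1)})$ |

Table 1: Small and big worlds, with bounded likelihood ratios and separated states

Two further results delimit this law. With $N^{o(1)}$ signals, deterministic mechanisms, ladders and stars need $N^{1-o(1)}$ memory states for almost every assignment, even when $A=2$. In the other direction, many signals and exponential patience together can beat the square root. With two actions, $N^{2/5+o(1)}$ memory states suffice in suitable random worlds.

Section 2 sets up the model. Sections 3 and 4 treat small and big worlds. Section 5 discusses earlier work, the ideas I borrow and what remains open. The appendix contains the proofs.

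## 2 Model Setting

The state of the world is $\omega\in\Omega=\{1,\dots,N\}$, with prior $(p^\omega)$. In each period $t=1,2,\dots$ a decision-maker (DM) takes an action in $\mathscr A=\{1,\dots,A\}$, where $2\le A\le N$. She earns an unobserved utility $u(a,\omega)\in[0,1]$. Let $a^*(\omega)$ be an optimal action in state $\omega$. I call the map $a^*:\Omega\to\mathscr A$ the *assignment*. Leung studies the case in which it is a bijection.

After acting, the DM sees a signal from a finite set $S$ with $|S|\ge2$. Given $\omega$, signals are independent with a full-support distribution $f^\omega$. The set $S$ may grow with $N$, while the constants $\varsigma\in(0,1)$ and $\xi>0$ below stay fixed.

**Assumption 1** (Bounded likelihood ratios)**.** *$f^\omega(s)\ge\varsigma f^{\omega'}(s)$ for all $\omega,\omega'$ and $s$.*

**Assumption 2** (Separation)**.** *Every pair $\omega\ne\omega'$ satisfies at least one of*

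$$\tfrac12\|f^\omega-f^{\omega'}\|_1\ge\xi,\qquad -\log\frac{\langle f^\omega,f^{\omega'}\rangle}{\|f^\omega\|_2\,\|f^{\omega'}\|_2}\ge\xi .$$

The second inequality is Leung's Cauchy–Schwarz condition. He allows it to fail on a set of states of small prior probability. Discarding such a set adds at most that probability to the losses in section 3.

An *updating mechanism* has memory states $1,\dots,M$ and starts in memory state 1. In memory state $m$ the DM takes action $d(m)$. On signal $s$ she draws her next memory state from a distribution $\mathscr T(m,s)$. Neither rule depends on time. By linearity, nothing is gained by randomizing the initial memory state or the action.

For a discount factor $\delta\in(0,1)$, the payoff is

$$U=(1-\delta)\,E\Big[\sum_{t\ge1}\delta^{t-1}u(a_t,\omega)\Big],$$

and I call $T=1/(1-\delta)$ the *horizon*. The case $\delta=1$, $T=\infty$ stands for Leung's criterion, the expected long-run average utility. Let $U^*$ be the supremum of $U$ over mechanisms with $M$ memory states. A mechanism is *$\epsilon$-optimal* if $U\ge U^*-\epsilon$. Its *loss* is $\sum_\omega p^\omega u(a^*(\omega),\omega)-U$. A Bayesian has zero loss when $\delta=1$.

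Throughout, $C$ denotes a positive constant that depends at most on $\varsigma$ and $\xi$ and may change between occurrences. Logarithms are natural unless marked otherwise.

**An example: attribute worlds.** Each state is a list of $n$ binary attributes, $\psi^\omega\in\{-1,1\}^n$. A signal is a noisy report on one random attribute:

$$f^\omega(i,\pm)=\frac{1\pm\psi_i^\omega/2}{2n}.$$

Assumption 1 holds with $\varsigma=1/3$. Assumption 2 holds with $\xi=1/8$ if any two states differ in a quarter of their attributes. By Hoeffding's inequality, independent uniform lists have this property with high probability once $n\ge C\log N$. So the assumptions can be met with $O(\log N)$ signals. ♦

### 2.1 Small vs Big Worlds

**Definition 1.** *A sequence of problems with $N\to\infty$ is a small world if $M\ge N^{\eta}\max\{\sqrt N,A\}$ for some fixed $\eta>0$. It is a big world if $M\le N^{-\eta}\max\{\sqrt N,A\}$ for some fixed $\eta>0$.*

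**Can the DM act like a Bayesian?** A small world should be one in which she can, whatever the assignment and the prior. Section 3 establishes this.

**Can she learn anything useful?** Some assignments, such as constant ones, need no memory. A converse can therefore only concern *almost every* assignment, meaning all but a vanishing fraction of the $A^N$ possibilities. Section 4 gives such a converse.

## 3 Small World

**Proposition 1.** *Let assumptions 1 and 2 hold. For every assignment $a^*$ and every integer $1\le J\le\log_2N$, there is a mechanism with at most*

$$C\big(N^{1/2+1/J}+A\big)\,e^{C\sqrt{\log A}}\,(\log N)^7$$

*memory states that has the following property. In every state $\omega$, with probability at least $1-1/N$, it reaches an absorbing memory state prescribing $a^*(\omega)$ within $|S|N^{CJ}$ periods.*

Taking $J=\lfloor\log_2N\rfloor$ gives $(\sqrt N+A)N^{o(1)}$ memory states. For a fixed number of actions it gives $O(\sqrt N\log^7N)$.

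The mechanism works by conjecture and refutation. Because signals keep arriving, the DM can measure a feature of the state again whenever she needs it. The proof turns such measurements into a short *address* for the state, each bit of which can be recomputed with little memory.

Suppose first that $A=2$. The DM conjectures an action and stores the first half of the address. She then replaces it with a random guess of the second half, and continues only if the two halves together are consistent with her conjecture. Finally she checks the guess against fresh signals, and starts over if it is wrong. The whole address is present only during a single transition. Her memory holds half of it at a time, which gives the square root.

With many actions, storing the conjecture beside half an address would cost about $\sqrt{NA}$ memory states. To avoid this, the DM stores the two *on top of each other*. Conjectures are named by integers in a set $B$ with no three-term arithmetic progression. She holds only $v+z$, where $v\in B$ is her conjecture and $z$ is part of the address. She must now guess her own conjecture. Having guessed $\hat v\in B$, she subtracts $2\hat v$ and forgets the guess. She then measures $z$ again, subtracts it and changes sign, which leaves $2\hat v-v$. This number lies in $B$ only if $\hat v=v$. A wrong guess is therefore detected, and a right guess restores the conjecture.

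**Corollary 1.** *Consider a small world satisfying assumptions 1 and 2. There is a constant $C'=C'(\varsigma,\xi,\eta)$ such that, for large $N$ and every horizon $T\ge|S|N^{C'}$, including $T=\infty$, some mechanism has loss at most $2/N$ under every prior.*

Leung's other two small-world conclusions extend as well. Suppose every action other than $a^*(\omega)$ costs at least $\underline u>0$. Under the conditions of corollary 1, an $\epsilon$-optimal mechanism errs with expected frequency at most $(\epsilon+2/N)/\underline u$. The states whose correct action it never takes have at most this prior probability, so there is little ignorance. Two such individuals with a common prior and utility disagree at most twice as often, even if their signals and memory sizes differ.

The DM need not come to know the state. Under a uniform prior, any guess of $\omega$ based on her memory state is right with probability at most $M/N$. She can act almost perfectly while this probability tends to zero.

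## 4 Big World

In this section the prior is uniform and $u(a,\omega)=\mathbf 1\{a=a^*(\omega)\}$. Blind guessing earns $1/A$. The assignment is drawn uniformly at random and revealed to the DM, who then designs her mechanism. The signal structure is fixed before the draw.

**Proposition 2.** *Let assumption 1 hold, let $\delta\in(0,1]$, and put $\Lambda=\min\{|S|,\,M,\,1+\log T\}$. Then*

$$E[U^*]\le\frac1A+C\left(\frac{M^2\Lambda\,\log N\,\log|S|}{N}\right)^{1/3}\tag{1}$$

*and*

$$E[U^*]\le\frac MA+\sqrt{\frac{M\log A}{2N}}.\tag{2}$$

*Moreover, $\Pr\{U^*\ge E[U^*]+\epsilon\}\le e^{-2N\epsilon^2}$ for every $\epsilon>0$.*

**Corollary 2.** *Consider a big world satisfying assumption 1, with the prior and utility of this section. Suppose that either (a) $|S|\le N^{o(1)}$, or (b) $\log|S|\le N^{o(1)}$ and $\log T\le N^{o(1)}$. Then $U^*\le1/A+o(1)$ for almost every assignment.*

Case (a) allows $\delta=1$ and includes attribute worlds with $O(\log N)$ attributes. Hence $\max\{\sqrt N,A\}$ is the worst-case memory requirement under Leung's criterion, up to a factor $N^{o(1)}$.

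Case (a) rests on counting: a mechanism has about $M^2|S|$ parameters with which to fit $N$ independent correct actions. Case (b) cannot be proved that way, since the parameters may far outnumber the states. The proof shows instead that each transition probability can be replaced by an average over a sample of signals, with little effect on the payoff. The samples can be short on average.

The reason is that few unlikely transitions can be pivotal at once. An unlikely transition is pivotal when the likelier alternatives only lead the DM back to where she was. A sequence of such bottlenecks takes exponentially long to pass, so only about $\log T$ of them fit within the horizon. Lemma A.3 makes this precise for arbitrary Markov chains.

The counting argument also shows that the random leaps of section 3 matter.

**Proposition 3.** *For any signal structure and any $\delta\in(0,1]$, let $U^*_\ell$ be the supremum payoff among mechanisms with $M$ memory states and at most $\ell$ positive probabilities $\mathscr T(m,s)(m')$. Then*

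$$E[U_\ell^*]\le\frac1A+C\sqrt{\frac{\ell\log N}{N}}.$$

A deterministic mechanism has $\ell=M|S|$. A mechanism that moves along the edges of a tree, such as the Hellman–Cover ladder or Leung's star, has $\ell\le3M|S|$. With $N^{o(1)}$ signals and $M\le N^{1-\eta}$, these mechanisms earn at most $1/A+o(1)$ for almost every assignment. For them, having few actions does not relax the requirement $h\le1$.

### 4.1 Many signals and extreme patience

Corollary 2 leaves out a DM who has both many signals and an exponentially long horizon. She can do better.

**Proposition 4.** *Fix $\sigma\in(0,1/5]$, and let $L=\lceil N^\sigma\rceil$ and $A=2$. Fix any assignment, and draw an attribute world with $3L$ independent uniform attributes per state. With probability tending to one, there is a mechanism with $N^{(1-\sigma)/2+o(1)}$ memory states that has the following property. In every state $\omega$, with probability at least $1-1/N$, it settles on $a^*(\omega)$ within $N^{CL}$ periods.*

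For horizons $T\ge N^{CL+1}$ this mechanism has vanishing loss, while $M^2\Lambda=N^{1+o(1)}$. So (1) gives the right exponent in these worlds too, and the factor $\Lambda$ cannot be dropped. At $\sigma=1/5$ the memory used is $N^{2/5+o(1)}$.

Some bound on $\log|S|$ is also needed. The example in Leung's appendix B has in effect $2^N$ signals, one favoring each subset of states. In the long run, a ladder driven by two of these signals solves any two-action problem with loss $\epsilon$ using $O(\log(1/\epsilon))$ memory states.

## 5 Discussion and Conclusion

**The size of a world.** The 2026 revision of Leung's paper observes that tying actions to states is what allows $N$ alone to measure complexity. The results here show what happens without that tie. In the ranges of table 1, shortening the menu lowers the memory requirement until about $\sqrt N$ actions remain, and has little effect after that. As in Wilson (2014) and Leung (2020), only working memory is counted. The transition rule may be long and hard to design.

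**Inference with finite memory.** Hellman and Cover (1970) solve the case of two hypotheses, and Yakowitz (1974) studies several. Later work treats structured families: estimating a coin's bias (Leighton and Rivest (1986)), testing uniformity (Berg et al. (2022)) and adversarial binary testing (Managoli and Prabhakaran (2026)). Berg et al. (2024) survey the area. I know of no earlier matching bounds for an arbitrary partition of $N$ hypotheses. Hellman (1972) shows that, for a fixed problem, randomization saves a bounded number of bits of memory. Propositions 1 and 3 show that as the problem grows, it can save about half of them.

**Borrowed ideas.** The closest antecedent of proposition 1 is that every Boolean function of $n$ noiseless bits has a nondeterministic branching program with $O(2^{n/2})$ nodes, which is tight by counting. The idea goes back to Lupanov; see Beame et al. (2016). Storing one half and guessing the other comes from there.

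Using Behrend's (1946) sets to expose inconsistent guesses follows Ruzsa and Szemerédi (1978) and Chandra et al. (1983); see also Alon et al. (2012). Reusing an occupied register is the theme of catalytic computation (Buhrman et al. (2014)). The repeated address test is a Bloom (1970) filter, and the weights in proposition 4 follow the outer-product rule of Hopfield (1982). The converse uses Maurey's sampling method (Pisier (1981)) and Warren's (1968) theorem.

To my knowledge, the new elements are the additive bound $\sqrt N+A$, its validity in every separated world, and the trade-off between memory and horizon in propositions 2 and 4.

**What remains open.** I have not determined the $N^{o(1)}$ factors. Nor have I found the exponent for individual worlds when the number of signals and $\log T$ both exceed $N^{1/5}$. Take $A=2$, $\delta=1$ and polynomially many signals. Then (1) shows that almost every assignment needs $N^{1/3-o(1)}$ memory states, while proposition 4 achieves $N^{2/5+o(1)}$ in some worlds. The exponent for the most favorable worlds lies between these two.

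## References

Alon, N., A. Moitra, and B. Sudakov (2012) "Nearly complete graphs decomposable into large induced matchings and their applications," *STOC*. arXiv:1111.0253.

Beame, P., N. Grosshans, P. McKenzie, and L. Segoufin (2016) "Nondeterminism and an abstract formulation of Nečiporuk's lower bound method," arXiv:1608.01932.

Behrend, F. A. (1946) "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, Vol. 32.

Berg, T., O. Ordentlich, and O. Shayevitz (2022) "On the memory complexity of uniformity testing," arXiv:2206.09395.

——— (2024) "Statistical inference with limited memory: A survey," arXiv:2312.15225.

Bloom, B. H. (1970) "Space/time trade-offs in hash coding with allowable errors," *Communications of the ACM*, Vol. 13.

Buhrman, H., R. Cleve, M. Koucký, B. Loff, and F. Speelman (2014) "Computing with a full memory: Catalytic space," *STOC*.

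Chandra, A. K., M. L. Furst, and R. J. Lipton (1983) "Multi-party protocols," *STOC*.

Goldberg, P. W. and M. R. Jerrum (1995) "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, Vol. 18.

Hellman, M. E. (1972) "The effects of randomization on finite-memory decision schemes," *IEEE Transactions on Information Theory*, Vol. 18.

Hellman, M. E. and T. M. Cover (1970) "Learning with finite memory," *Annals of Mathematical Statistics*, Vol. 41.

Hopfield, J. J. (1982) "Neural networks and physical systems with emergent collective computational abilities," *Proceedings of the National Academy of Sciences*, Vol. 79.

Leighton, F. T. and R. L. Rivest (1986) "Estimating a probability using finite memory," *IEEE Transactions on Information Theory*, Vol. 32.

Leung, B. T. K. (2020) "Learning in a small/big world," Cambridge Working Papers in Economics 2085. Revised October 2026, arXiv:2009.11917.

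Managoli, M. A. and V. M. Prabhakaran (2026) "Memory constrained adversarial hypothesis testing," arXiv:2605.12063.

Pisier, G. (1981) "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Ruzsa, I. Z. and E. Szemerédi (1978) "Triple systems with no six points carrying three triangles," *Colloquia Mathematica Societatis János Bolyai*, Vol. 18.

Warren, H. E. (1968) "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, Vol. 133.

Wilson, A. (2014) "Bounded memory and biases in information processing," *Econometrica*, Vol. 82.

Yakowitz, S. (1974) "Multiple hypothesis testing by finite memory algorithms," *Annals of Statistics*, Vol. 2.

## A Omitted Proofs and Results

Write $g^\omega(s)=f^\omega(s)/f^1(s)$. Under assumption 1, $g^\omega(s)\in[\varsigma,1/\varsigma]$.

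### A.1 Proof of proposition 1

**Lemma A.1.** *There are a constant $\Delta=\Delta(\varsigma,\xi)\in(0,\varsigma/2]$ and signals $s_1,\dots,s_n$, with $n\le C\log N$ and $f^1(s_j)\ge\Delta/|S|$, such that every pair $\omega\ne\omega'$ has $|g^\omega(s_j)-g^{\omega'}(s_j)|\ge\Delta$ for some $j$.*

*Proof.* Let $\nu_1=f^1$, let $\nu_2$ be the distribution proportional to $(f^1)^2$, and let $\nu=(\nu_1+\nu_2)/2$. Fix a pair and put $D=g^\omega-g^{\omega'}$.

The first inequality of assumption 2 gives $E_{\nu_1}D^2\ge4\xi^2$. The second says that the cosine between $g^\omega$ and $g^{\omega'}$ in $L^2(\nu_2)$ is at most $e^{-\xi}$, which gives $E_{\nu_2}D^2\ge2\varsigma^2(1-e^{-\xi})$. In either case $E_\nu D^2$ is at least a positive constant. Since

$$E_\nu D^2\le\Delta^2+\varsigma^{-2}\nu\{|D|\ge\Delta\},$$

a small enough constant $\Delta$ satisfies $\nu\{|D|\ge\Delta\}\ge2\Delta$.

Call $s$ rare if $f^1(s)<\Delta/|S|$. Rare signals have $\nu_1$-mass at most $\Delta$. They have $\nu_2$-mass at most $\Delta^2$, because $\sum_sf^1(s)^2\ge1/|S|$. So a draw from $\nu$ separates the pair and is not rare with probability at least $\Delta$. Take $\lceil2\Delta^{-1}\log N\rceil$ independent draws and discard the rare ones. By a union bound, all pairs are separated with probability at least $1/2$. □

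*Step 1: comparisons.* Put $\gamma=\Delta/(6(n+1))$. To compare $g^\omega(s_j)$ with a threshold $\tau\in[\varsigma/2,2/\varsigma]$, the DM runs a counter from $0$ until it reaches $W$ ("above") or $-W$ ("below"). In each period she does one of three things:

- With probability $\varsigma/4$, she looks at the signal and moves up if it is $s_j$.
- With probability $\varsigma\tau f^1(s_j)/4$, she moves down.
- Otherwise she stays.

The ratio of the up and down probabilities is $g^\omega(s_j)/\tau$. Call the comparison *decisive* if $|g^\omega(s_j)-\tau|\ge\gamma$. By the gambler's ruin formula, a decisive comparison is wrong with probability at most $(1+\gamma\varsigma/2)^{-W}$. Any comparison takes at most $W^2$ moves in expectation, and hence at most $CW^2|S|$ periods in expectation. Until step 5, suppose that all decisive comparisons are right.

*Step 2: a reproducible code.* For $i=0,\dots,n$, define the grid

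$$\mathscr G_i=(6\gamma i+\Delta\mathbb Z)\cap[\varsigma,1/\varsigma].$$

Call grid $i$ *safe* for $\omega$ if every $g^\omega(s_j)$ is at distance at least $\gamma$ from it. Call it *very safe* if these distances are all at least $3\gamma$. The grids are disjoint subsets of $6\gamma\mathbb Z$, so each of the $n$ values $g^\omega(s_j)$ is closer than $3\gamma$ to at most one of them. Hence some grid is very safe.

The DM examines the grids in order. She accepts grid $i$ if, for all $j$ and all $\tau\in\mathscr G_i$, the comparisons of $g^\omega(s_j)$ with $\tau-2\gamma$ and $\tau+2\gamma$ agree. She keeps the first accepted grid, or the last grid if none is accepted.

A very safe grid is accepted. An unsafe grid is rejected, because if $|g^\omega(s_j)-\tau|<\gamma$ then both comparisons are decisive and they disagree. So the grid $i$ that she keeps is safe.

Let $\Omega_i$ be the set of states for which grid $i$ is safe. The *code* of $\omega\in\Omega_i$ is the bit string $(\mathbf 1\{g^\omega(s_j)>\tau\})_{j\le n,\ \tau\in\mathscr G_i}$. It has length at most $C\log N$, and each bit can be read by a decisive comparison. Distinct members of $\Omega_i$ have distinct codes, since by lemma A.1 a grid point lies between their values at some $s_j$.

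*Step 3: groups and addresses.* Partition $\Omega$ into nonempty groups of size at most $\lceil N/A\rceil$, with $a^*$ constant on each. At most $2A$ groups are needed.

Behrend (1946) shows that for each $k\ge2$ there are $k$ positive integers, none above $ke^{C\sqrt{\log k}}$, among which $v+v''=2v'$ implies $v=v'=v''$. So the groups can be named by the elements of such a progression-free set $B\subseteq\{1,\dots,Q\}$, where $Q$ is a power of two and $Q\le Ae^{C\sqrt{\log A}}$.

Let $H=2\lceil N/A\rceil N^{2/J}$, and let $b\ge0$ be the least integer with $Q4^b\ge H$. Then

$$Q2^b\le Q+2\sqrt{QH}\le C\big(A+N^{1/2+1/J}\big)e^{C\sqrt{\log A}}.\tag{A.1}$$

For each grid $i$, choose $J$ linear maps over $\mathbb F_2$ from codes to strings of $\log_2Q+2b$ bits. The $r$-th map gives each $\omega\in\Omega_i$ its $r$-th *address*

$$(z_0,z_1,z_2)\in\{0,\dots,Q-1\}\times\{0,1\}^b\times\{0,1\}^b.$$

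Let $Z_{ir}(v)$ be the set of $r$-th addresses of the members of group $v$ that lie in $\Omega_i$. The maps can be chosen so that

$(*)$ if $\omega\in\Omega_i$ is not in group $v$, then for some $r$ its $r$-th address is outside $Z_{ir}(v)$.

Indeed, under a uniformly random linear map, two distinct codes collide with probability at most $1/H$. With $J$ independent maps, a given pair $(\omega,v)$ violates $(*)$ with probability at most $(\lceil N/A\rceil/H)^J=2^{-J}N^{-2}$. There are at most $N^2$ pairs.

Each address bit is a parity of code bits. The DM can therefore compute it at any time by running comparisons in turn and keeping a running parity.

*Step 4: trials.* The DM has an integer register $R$ and a $b$-bit register $X$. A trial begins by drawing $R=v$ uniformly from $B$. It then runs rounds $r=1,\dots,J$. In round $r$, let $(z_0,z_1,z_2)$ be the $r$-th address of the true state.

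1. Compute $z_0$ bit by bit, adding it to $R$. Compute $z_1$ and write it in $X$.
2. In a single transition, draw $\hat v\in B$ and $\hat z\in\{0,1\}^b$ uniformly. Abort unless $(R-\hat v,X,\hat z)\in Z_{ir}(\hat v)$. Otherwise replace $(R,X)$ by $(R-2\hat v,\hat z)$.
3. Compute $z_2$ bit by bit, and abort unless it equals $X$. Clear $X$.
4. Compute $z_0$ again, subtracting it from $R$. Change the sign of $R$. Abort unless $R\in B$.

After an abort, a new trial begins. After $J$ completed rounds, the DM enters an absorbing memory state that prescribes the action of group $R$. Actions in the other memory states are arbitrary.

The final test of a round sees $R=2\hat v-v$. Since $B$ is progression-free, the test is passed exactly when $\hat v=v$, and then $R=v$ again. So a round is completed if and only if $\hat v=v$, $\hat z=z_2$ and $(z_0,z_1,z_2)\in Z_{ir}(v)$. By $(*)$, only the true group can complete all rounds. Each trial therefore either aborts or ends with the correct action, and the latter has probability

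$$|B|^{-1}(|B|2^b)^{-J}\ge N^{-CJ}.$$

*Step 5: errors, time and memory.* With probability at least $1-1/(3N)$, one of the first $N^{CJ}$ trials of the error-free process succeeds. Grid selection and these trials use at most $N^{CJ}$ comparisons and other steps, for a larger $C$.

Take $W=\lceil CJ\gamma^{-1}\log N\rceil\le C(\log N)^3$ with a large enough constant. Then the probability that any decisive comparison among these is wrong is at most $1/(3N)$. Their expected total duration is at most $CW^2|S|N^{CJ}$. By Markov's inequality, after enlarging $C$ again, the duration exceeds $|S|N^{CJ}$ with probability at most $1/(3N)$. The three failure probabilities sum to at most $1/N$.

Even with errors, $|R|\le3Q$ throughout. Besides $R$ and $X$, the DM stores the grid, the round, the current address bit and the current code bit, each with at most $C\log N$ values. She also stores the counter and a bounded number of parity and control bits. The draw $\hat v$ is never stored. Including the $A$ absorbing memory states, she uses at most $CQ2^b(\log N)^7+A$ memory states. Now apply (A.1). □

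### A.2 Proof of corollary 1

Take $J=\lceil2/\eta\rceil$. For large $N$, the mechanism of proposition 1 has at most $M$ memory states. Let $t_0=|S|N^{CJ}$. In each state its loss is at most $1/N+(1-\delta^{t_0})\le1/N+t_0/T$. This is at most $2/N$ when $T\ge Nt_0$. □

### A.3 Proof of proposition 2

Changing one value of $a^*$ changes $U^*$ by at most $1/N$. The tail bound is therefore McDiarmid's bounded differences inequality.

I use Hoeffding's maximal inequality in the following form. If each of $F$ random variables is an average of $N$ independent $[0,1]$-valued terms and has mean at most $\mu$, then their expected maximum is at most $\mu+\sqrt{\log F/(2N)}$.

A mechanism's payoff is at most the fraction of states whose correct action lies in the range of $d$. This fraction has mean at most $M/A$, and there are $A^M$ decision rules. This proves (2).

It suffices to prove (1) for $\delta<1$. The discounted payoff of a fixed mechanism converges to its long-run payoff as $\delta\to1$. So $U^*$ at $\delta=1$ is at most $\liminf_{\delta\to1}U^*$, and Fatou's lemma applies.

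**Rates.** In this proof $x,y,z,w$ denote memory states, and an *edge* is a pair $e=(x,y)$ with $x\ne y$. Let $\kappa=(1-\delta)/\delta$. Given nonnegative rates $q(e)$, consider the continuous-time chain with these jump rates that is also killed, that is, sent to a cemetery $\partial$, at rate $q(x,\partial)=\kappa$. Put

$$(\mathbf L\phi)(x)=\sum_{y\ne x,\partial}q(x,y)\big(\phi(y)-\phi(x)\big),\qquad G=(\kappa I-\mathbf L)^{-1}.$$

Then $G(x,y)$ is the expected time spent at $y$ starting from $x$. Let $V_a(q)=\kappa\sum_{y:\,d(y)=a}G(1,y)$ be the probability of being killed at a memory state that prescribes $a$.

A mechanism defines rates $q^\omega(x,y)=\sum_sf^\omega(s)\mathscr T(x,s)(y)$. Its transition matrix in state $\omega$ is $I+\mathbf L$, and $(1-\delta)(I-\delta(I+\mathbf L))^{-1}=\kappa G$. Hence

$$U=\frac1N\sum_\omega V_{a^*(\omega)}(q^\omega).$$

By Cramer's rule, $V_a(q)$ is a ratio of polynomials in $q$ of degree at most $M$, with a positive denominator.

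**Lemma A.2** (Counting)**.** *Let $\mathscr F$ be a set of tables $v:\Omega\times\mathscr A\to[0,1]$ with $\sum_av(\omega,a)=1$, chosen without reference to $a^*$. Suppose $\mathscr F$ is a union of $F$ families. Suppose that in each family the entries are ratios of polynomials of degree at most $N$ in $k\ge1$ real parameters, with positive denominators. Then*

$$E\Big[\sup_{v\in\mathscr F}\frac1N\sum_\omega v(\omega,a^*(\omega))\Big]\le\frac1A+C\sqrt{\frac{\log F+k\log N}{N}}.$$

*Proof.* Round each entry down to a multiple of $1/N$, at a cost of at most $1/N$. Within a family, the rounded table is determined by the signs of at most $N^3$ polynomials of degree at most $N$.

By Warren's (1968) theorem, in the form given by Goldberg and Jerrum (1995), $n\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(8eDn/k)^k$ sign patterns in $\{-,0,+\}^n$. Padding the list gives the bound $(8eDn)^k$ for every $n\ge1$. So there are at most $F(8eN^4)^k$ rounded tables. Each has mean payoff at most $1/A$, and the maximal inequality finishes the proof. □

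Now fix a mechanism and write $\bar q=q^1$. Call rates $q$ *admissible* if $\varsigma\bar q\le q\le\bar q/\varsigma$ on every edge. Each $q^\omega$ is admissible. Order the edges leaving $x$ by decreasing $\bar q$, breaking ties arbitrarily, and let $\operatorname{rk}(e)\in\{1,\dots,M-1\}$ be the position of $e$.

For admissible $q$, let $h_x(y)$ be the probability, starting from $y$, of being killed before visiting $x$. Thus $h_x(x)=0$, $h_x(\partial)=1$ and $G(y,x)=(1-h_x(y))G(x,x)$. Define

$$\pi(x,y)=q(x,y)\,h_x(y)\,G(x,x).$$

This is the probability that the last departure from $x$ goes to $y$, for the chain started at $x$. The $(x,x)$ entry of $(\kappa I-\mathbf L)G=I$ says that $\sum_y\pi(x,y)=1$, where the sum includes $y=\partial$.

**Lemma A.3** (Few unlikely transitions are pivotal)**.** *For all admissible rates,*

$$\sum_e\operatorname{rk}(e)\,\pi(e)^2\le CM\min\{M,\,1+\log T\}.$$

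*Proof.* The bound $M^2$ is immediate. For the other bound, let $Y(x,z)$ be the set of memory states $y\ne x$ with $\operatorname{rk}(x,y)\ge\operatorname{rk}(x,z)$. Then

$$\sum_e\operatorname{rk}(e)\pi(e)^2=\sum_z\sum_{x\ne z}\sum_{y\in Y(x,z)}\pi(x,y)^2\le\sum_z\sum_{x\ne z}\max_{y\in Y(x,z)}\pi(x,y).\tag{A.2}$$

Fix $z$ and write $h=h_z$. Take $x\ne z$ and $y\in Y(x,z)$. By admissibility, $q(x,y)\le\varsigma^{-2}q(x,z)$.

One way to reach $x$ from $y$ is to reach $z$ and then $x$. So $1-h_x(y)\ge(1-h(y))(1-h_x(z))$, that is,

$$h_x(y)\le h_x(z)+h(y)\big(1-h_x(z)\big).$$

Multiplying by $q(x,y)G(x,x)$ gives

$$\pi(x,y)\le\varsigma^{-2}\pi(x,z)+G(z,x)\,q(x,y)\,h(y).\tag{A.3}$$

For $\alpha\ge0$ and $\beta>0$, let $\Phi(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta\ge0$, with $0\log0=0$. The minimum of $\Phi(\alpha,\beta)-\alpha$ over $\alpha$ is attained where $\log(\alpha/\beta)=1$, and it exceeds $-2\beta$. Hence $\alpha\le\Phi(\alpha,\beta)+2\beta$. Define

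$$\Psi(x)=\sum_{w\ne x}q(x,w)\,\Phi\big(h(w),h(x)\big),$$

where sums over $w$ now include $\partial$. The term $w=z$ equals $q(x,z)h(x)$. Therefore

$$q(x,y)h(y)\le q(x,y)\Phi\big(h(y),h(x)\big)+2\varsigma^{-2}q(x,z)h(x)\le3\varsigma^{-2}\Psi(x).\tag{A.4}$$

Let $\phi=h\log h$, which vanishes at $z$ and at $\partial$. For $x\ne z$ we have $\sum_wq(x,w)(h(w)-h(x))=0$. Using this to cancel terms,

$$\Psi(x)=\sum_{w\ne x}q(x,w)\big(\phi(w)-\phi(x)\big)=\big((\mathbf L-\kappa I)\phi\big)(x).$$

Since $G(\mathbf L-\kappa I)\phi=-\phi$ vanishes at $z$,

$$\sum_{x\ne z}G(z,x)\Psi(x)=-G(z,z)\sum_{w\ne z}q(z,w)\phi(w)=\sum_{w\ne z}\pi(z,w)\log\frac1{h(w)}\le\log\frac T\varsigma.\tag{A.5}$$

The last step holds because the jump rates from a memory state sum to at most $1/\varsigma$. So $h(w)\ge\kappa/(\kappa+1/\varsigma)\ge\varsigma/T$ for all $w\ne z$.

Substituting (A.3)–(A.5) into (A.2) bounds the sum by $\varsigma^{-2}M\big(1+3\log(T/\varsigma)\big)$. □

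For an edge $e=(x,y)$, let $\lambda_e$ be the distribution on $S$ proportional to $f^1(s)\mathscr T(x,s)(y)$. If $\bar q(e)=0$, choose $\lambda_e$ arbitrarily. Then $q^\omega(e)=\bar q(e)E_{\lambda_e}[g^\omega]$.

Given an integer $K\ge1$, put $k_e=\lceil KM/\operatorname{rk}(e)\rceil$. Draw signals $s_{e,1},\dots,s_{e,k_e}$ from $\lambda_e$, with all draws independent, and define the admissible rates

$$\tilde q^{\,\omega}(e)=\frac{\bar q(e)}{k_e}\sum_{j=1}^{k_e}g^\omega(s_{e,j}).$$

The same draws serve for every $\omega$.

**Lemma A.4** (Sampling)**.** *For all $\omega$ and $a$,*

$$\big|E[V_a(\tilde q^{\,\omega})]-V_a(q^\omega)\big|\le\frac{C\min\{M,1+\log T\}}{K}.$$

*Proof.* First take admissible rates $q$ and multiply a single rate $q(e)$, with $e=(x,y)$, by $1+\theta\ge\varsigma^2$. Mark the new objects with primes, and write $\pi=\pi(e)$. For any vector $c$, the vectors $\phi=Gc$ and $\phi'=G'c$ satisfy the resolvent identity

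$$\phi'=\phi+\theta q(e)\big(\phi'(y)-\phi'(x)\big)G(\cdot,x).$$

Subtracting the $x$ coordinate from the $y$ coordinate gives

$$\phi'(y)-\phi'(x)=\frac{\phi(y)-\phi(x)}{1+\theta\pi},$$

where $1+\theta\pi\ge\varsigma^2$. Taking $c$ to be the indicator of $x$ yields

$$\pi'=\frac{(1+\theta)\pi}{1+\theta\pi}\ge\varsigma^2\pi.\tag{A.6}$$

Next take $c=\kappa\mathbf 1\{d=a\}$, so that $\phi(1)=V_a(q)$. Stopping the chain at its first visit to $x$ shows that $|\phi(y)-\phi(x)|\le h_x(y)$. Also $G(1,x)\le G(x,x)$. Hence

$$V_a(q')-V_a(q)=\frac{\beta\theta}{1+\theta\pi}=\beta\theta-\frac{\beta\pi\theta^2}{1+\theta\pi},$$

where $\beta=q(e)G(1,x)(\phi(y)-\phi(x))$ satisfies $|\beta|\le\pi$.

Replacing $q^\omega(e)>0$ by $\tilde q^{\,\omega}(e)$ corresponds to a random $\theta$. Here $1+\theta$ is an average of $k_e$ independent variables that have mean one and lie in $[\varsigma^2,\varsigma^{-2}]$. So $E\theta=0$ and $E\theta^2\le\varsigma^{-2}/k_e$. Whatever the other admissible rates are, the expected change in $V_a$ is therefore at most $\varsigma^{-4}\pi^2/k_e$ in absolute value.

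For $t\in[0,1]$, let $q_t$ use the sampled rate on each edge independently with probability $t$, and the original rate otherwise. Then $\frac{d}{dt}E[V_a(q_t)]$ is the sum over edges $e$ of the expected effect of replacing the rate on $e$, with the other edges distributed as in $q_t$. By (A.6), the value of $\pi(e)$ before that replacement is at most $\varsigma^{-2}$ times its value $\pi_t(e)$ under $q_t$. Thus

$$\Big|\frac d{dt}E[V_a(q_t)]\Big|\le\varsigma^{-8}E\sum_e\frac{\pi_t(e)^2}{k_e}\le\frac{\varsigma^{-8}}{KM}\,E\sum_e\operatorname{rk}(e)\pi_t(e)^2.$$

Every realization of $q_t$ is admissible. Apply lemma A.3 and integrate over $t$. □

**Completing the proof of (1).** Let $\varepsilon=(M^2\Lambda\log N\log|S|/N)^{1/3}$. We may assume $\varepsilon\le1/2$, since otherwise (1) is trivial. In particular $M\le N$.

Suppose $\Lambda=|S|$. Apply lemma A.2 to the tables $V_a(q^\omega)$, with $F=A^M$ decision rules and the $k=M^2|S|$ transition probabilities as parameters. This gives $E[U^*]\le1/A+C\varepsilon^{3/2}$.

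Otherwise $\Lambda=\min\{M,1+\log T\}$. Take $K=\lceil\Lambda/\varepsilon\rceil$ and average lemma A.4 over $\omega$, with $a=a^*(\omega)$. For every assignment and every mechanism, some realization of the draws then satisfies

$$\frac1N\sum_\omega V_{a^*(\omega)}(\tilde q^{\,\omega})\ge U-C\varepsilon.$$

The table $V_a(\tilde q^{\,\omega})$ is determined by the decision rule, the ranks, the sampled signals and at most $M^2$ real parameters $\bar q(e)\ge0$. The set of all such tables does not depend on $a^*$. Since $\sum_ek_e\le CKM^2\log(2M)$, the number $F$ of discrete choices satisfies

$$\log F\le M\log A+M^2\log M+CKM^2\log(2M)\log|S|\le CKM^2\log N\log|S|.$$

Using lemma A.2 and $K\le2\Lambda/\varepsilon$,

$$E[U^*]\le\frac1A+C\varepsilon+C\sqrt{\frac{KM^2\log N\log|S|}{N}}\le\frac1A+C\varepsilon.\qquad\square$$

### A.4 Proof of corollary 2

Under (a) or (b), $\Lambda\log|S|\le N^{o(1)}$. When $A\le\sqrt N$, we have $M^2\le N^{1-2\eta}$, and (1) gives $E[U^*]\le1/A+o(1)$. When $A>\sqrt N$, we have $M\le N^{-\eta}A\le N^{1-\eta}$, and (2) gives $E[U^*]=o(1)$. Apply the tail bound with $\epsilon=N^{-1/3}$. □

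### A.5 Proof of proposition 3

As in section A.3, it suffices to treat $\delta<1$. Every mechanism has at least $M|S|$ positive probabilities, and the claim is trivial if $\ell>N$. So assume $M|S|\le\ell\le N$. There are at most $A^M(M^2|S|+1)^\ell\le N^{C\ell}$ choices of the decision rule and of the positions of the positive probabilities. Each choice leaves at most $\ell$ real parameters. Lemma A.2 gives the result. □

### A.6 Proof of proposition 4

Take $N$ large and write the correct action as $y^\omega\in\{-1,1\}$. Let $B=\{v_1,\dots,v_L\}\subseteq\{1,\dots,Q\}$ be progression-free, where $Q=L^{1+o(1)}$ is a power of two. Put

$$k=\frac{L^2}{(\log N)^6},\qquad\Gamma=\sqrt k\,\log N=\frac{L}{(\log N)^2}.$$

Let $b\ge0$ be the least integer with $Q4^b\ge2N/k$. As in (A.1), $Q2^b\le N^{(1-\sigma)/2+o(1)}$.

Divide the attributes into three blocks of length $L$. The first $\log_2Q+2b$ attributes of the first block form the address $z^\omega=(z_0,z_1,z_2)$. Denote the second block by $\chi^\omega$ and the third by $\psi^\omega$. For an address $z$ and $r,i\le L$, define

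$$c_z(r,i)=\sum_{\omega:\,z^\omega=z}y^\omega\chi_r^\omega\psi_i^\omega,\qquad \rho_r^\omega=\sum_{\omega'\ne\omega:\,z^{\omega'}=z^\omega}y^\omega y^{\omega'}\chi_r^\omega\chi_r^{\omega'}\langle\psi^\omega,\psi^{\omega'}\rangle .$$

Then

$$y^\omega\chi_r^\omega\sum_ic_{z^\omega}(r,i)\,\psi_i^\omega=L+\rho_r^\omega.\tag{A.7}$$

*Step 1: properties of the world.* By Chernoff's and Hoeffding's bounds, with probability tending to one no address is shared by more than $k$ states, and $|\langle\chi^\omega,\chi^{\omega'}\rangle|\le\sqrt L\log N$ for all $\omega\ne\omega'$. Condition on first and second blocks with these properties.

Each $c_z(r,i)$ is now a sum of at most $k$ independent uniform signs. Given $\psi^\omega$, each $\rho_r^\omega$ is a sum of at most $kL$ such signs, and $\sum_r\rho_r^\omega$ is a weighted sum of the same signs with weights at most $\sqrt L\log N$ in absolute value. By Hoeffding's inequality, each of the bounds

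$$|c_z(r,i)|\le\Gamma,\qquad|\rho_r^\omega|\le\Gamma\sqrt L,\qquad\Big|\sum_r\rho_r^\omega\Big|\le L\sqrt k(\log N)^2=\frac{L^2}{\log N}$$

fails with probability at most $2e^{-(\log N)^2/2}$. There are polynomially many of them, so they all hold with probability tending to one. Fix such a world, and put $\beta_r^\omega=(L+\rho_r^\omega)/(6L\Gamma)$. Then

$$|\beta_r^\omega|\le L^{-1/2},\qquad\sum_{r=1}^L\beta_r^\omega\ge\frac{(\log N)^2}{7}.\tag{A.8}$$

*Step 2: the mechanism.* An attribute is read by a counter that moves up on a positive report about it, moves down on a negative one, and stops at $\pm W$. The error probability is at most $3^{-W}$, and the expected duration is at most $3LW^2$. A *short* reading has $W=\lceil5\log N\rceil$. A *long* reading has $W=\lceil CL\log N\rceil$.

A trial draws an action $y\in\{-1,1\}$ uniformly, sets $R=v_1$ and runs $L$ rounds. Round $r$ starts with $R=v_r$. The round number is not stored anywhere else.

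1. With long readings, store the bit $\chi=\chi_r^\omega$ and add $z_0$ to $R$. Then, with short readings, write $z_1$ in $X$.
2. In a single transition, draw $\hat r\le L$ and $\hat z\in\{0,1\}^b$ uniformly, and put $z=(R-v_{\hat r},X,\hat z)$. Abort if $z$ is not a possible address. If the current signal reports sign $\zeta$ for attribute $i$ of the third block, continue with probability $\frac12\big(1+y\chi\zeta\,c_z(\hat r,i)/\Gamma\big)$. On any other signal, continue with probability $\frac12$. On continuing, replace $(R,X)$ by $(R-2v_{\hat r},\hat z)$. Otherwise abort.
3. With short readings, check that $X=z_2$, and abort if not. Clear $X$.
4. With long readings, subtract $z_0$ from $R$. Change the sign of $R$, and abort unless $R\in B$. If $R=v_L$, settle on $y$ for good. Otherwise replace $R$ by the next element of $B$.

After an abort, a new trial begins. Long readings occur only while $X$ is unused. So the number of memory states is at most

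$$Q(L+2^b)(\log N)^C\le N^{2\sigma+o(1)}+N^{(1-\sigma)/2+o(1)}.$$

Since $\sigma\le1/5$, this is $N^{(1-\sigma)/2+o(1)}$.

*Step 3: accuracy.* Suppose first that long readings are exact. Then round $r$ can be completed only if $\hat r=r$, whatever the short readings return. A short reading errs with probability at most $N^{-5}$, and $2^b\le N$. By (A.7), a trial that reaches round $r$ therefore completes it with probability

$$\frac{1+y\,y^\omega\beta_r^\omega+O(N^{-3})}{2L\,2^b}.$$

By (A.8), the log odds that a trial settles on $y^\omega$ rather than $-y^\omega$ are

$$2\sum_r\beta_r^\omega+O\Big(\sum_r|\beta_r^\omega|^3+LN^{-3}\Big)\ge\frac{(\log N)^2}{4}.$$

Trials are independent, so the DM settles on the wrong action with probability at most $1/(4N)$. Each trial settles with probability at least $(4L2^b)^{-L}\ge N^{-CL}$. For a larger $C$, one of the first $N^{CL}$ trials settles except with probability $1/(4N)$.

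Choose the constant in the long readings so that all those in these trials are right except with probability $1/(4N)$. By Markov's inequality, after enlarging $C$ once more, these trials finish within $N^{CL}$ periods except with probability $1/(4N)$. The four failure probabilities sum to at most $1/N$. □
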